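# Sharp Detection Boundaries for Phylogenetic Association Analysis with Conditional Rank Correlation

Claude

*Autonomous unpublished manuscript*

## Summary

Conditional rank correlation measures how strongly the abundance of a microbial lineage depends on an outcome once covariates are accounted for. The available power guarantee for tests based on it requires a signal larger than $n^{-1/2}+n^{-\beta/d}$ in a single lineage, where $d$ is the covariate dimension and $\beta$ is the smoothness of the conditional distribution function. This paper finds the minimax detection boundary, up to constant factors, in the same conditional randomization setting. The result holds for every dimension, every $\beta\le1$ and every sparsity level, with no assumption on the dependence among subtrees. The boundary is polynomially smaller than the earlier threshold and is attained by a rank test built from pairs and triples of observations. For a tree of fixed size it has phase transitions at $d/\beta=4$ and $d/\beta=(5+\sqrt{57})/2$. Even for uniformly distributed covariates, the classical nonparametric testing rate is unattainable when $d/\beta>(5+\sqrt{73})/2$.

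*Some key words*: Conditional randomization test; Covariate adjustment; Minimax testing; Phylogenetic tree; Rank correlation.

## 1. Introduction

Microbiome studies often ask whether the composition of a microbial community is related to an outcome after adjustment for confounders. The relation may be nonmonotone, and it may involve one lineage of the phylogenetic tree or most of them. Wang et al. (2024) addressed this question by attaching a conditional rank correlation to each subtree, estimating it by nearest neighbors, and calibrating the sum or maximum over subtrees by the conditional randomization test of Candès et al. (2018). Their Theorem 3 gives signal strengths sufficient for consistency. It leaves open how weak a signal can be detected.

Optimality in conditional independence testing has mostly been studied for a single pair of variables and in other distances. Canonne et al. (2018) treated discrete data. Neykov et al. (2021) and Kim et al. (2022) treated total variation separation with a continuous covariate, and Neykov et al. (2023) treated Wasserstein separation. More recent work studies adaptive binning (Chen et al., 2026) and debiased kernel statistics under local mixture alternatives (Gao et al., 2026). Detection of a few smooth signals among many is well understood in Gaussian models (Gayraud & Ingster, 2012; Kotekal & Gao, 2023). These results do not determine the boundary for conditional rank correlation. A rank correlation integrates a squared discrepancy against the unknown conditional law of the abundance, and smoothness of the distribution function allows these laws to be mutually singular at nearby covariate values.

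We first construct a test that deals with this difficulty. Observations from a large neighborhood of the covariate cut the abundance axis into gaps. Pairs of observations from a small neighborhood detect dependence visible at the cut points, and triples detect dependence hidden inside the gaps. The test is valid in finite samples and adapts to the number of associated lineages.

We then prove matching lower bounds for all tests. One term of the boundary is the classical smooth testing rate (Ingster, 1987). A second comes from the masking of light cells by heavy ones, a mechanism known in discrete closeness testing (Batu et al., 2013; Diakonikolas & Kane, 2016). The remaining terms, which govern high covariate dimensions, appear to be new. They arise because the available cut points have limited resolution.

Three ideas are taken from the work of Diakonikolas et al. (2015) on unconditional two-sample testing. They are the separate treatment of discrepancies between and within sample gaps, the use of patterns invisible to the ranks of two observations, and a reduction to rank tests by Ramsey's theorem. Sample splitting with self-normalization follows Kim & Ramdas (2024) and Lundborg et al. (2024).

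## 2. Model and Detection Problem

### 2.1. *Model and Notation*

Let $T=(V,E)$ be a rooted tree and let $\hat{\boldsymbol P}$ be the vector of observed relative abundances on its nodes. Write $\hat P_e$ for the total abundance on the subtree $\tau(e)$ below edge $e$. We observe $n$ independent copies of $(\hat{\boldsymbol P},Y,X)$, with $Y\in\mathbb R$ and $X\in\mathbb R^d$, and test
$$H_0:\hat{\boldsymbol P}\perp Y\mid X .$$
As in Theorem 3 of Wang et al. (2024), the law of $Y$ given $X$ is known.

Let $F_{e,x}$ be the joint distribution function of $(\hat P_e,Y)$ given $X=x$, with margins $F^P_{e,x}$ and $G_x$. Put $\Delta_{e,x}(t,y)=F_{e,x}(t,y)-F^P_{e,x}(t)G_x(y)$. Up to normalizing constants, the conditional Hoeffding and Blum–Kiefer–Rosenblatt coefficients are
$$D_e(x)=\int\Delta_{e,x}^2\,dF_{e,x},\qquad R_e(x)=\iint\Delta_{e,x}^2\,dF^P_{e,x}\,dG_x .$$
We also set $\tau_e^*=12D_e+24R_e$, which is the Bergsma–Dassios–Yanagimoto coefficient when the margins are continuous. The global conditional rank correlation $\psi_e$ is the expectation over $X$ of any one of these three.

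For $1\le s\le|E|$, let $\psi_{[s]}$ be the average of the $s$ largest $\psi_e$, and let
$$\ell_s=1+\log(|E|/s).$$
Thus $s=1$ corresponds to the maximum and $s=|E|$ to the sum.

Fix $d$, $0<\beta\le1$ and positive constants $\gamma,C_0,c_1,C_1$, with $C_1\ge\exp(c_1\sqrt d)$. The class $\mathcal C_1$ consists of the laws satisfying the tail and smoothness conditions of Wang et al. (2024): for all $t$, $e$, $x$ and $x'$,
$$\mathbb P(\|X\|\ge t)\le C_1\exp(-c_1t),\qquad \|F_{e,x}-F_{e,x'}\|_\infty\le C_0\{1+(\|x\|+\|x'\|)^\gamma\}\|x-x'\|^\beta. \tag{1}$$
The subclass $\mathcal C_2$ further requires $X$ to have a density on $[0,1]^d$ between $1/C_2$ and $C_2$, for a fixed $C_2\ge1$.

The tree and the law may change with $n$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the fixed parameters, and $a\gg b$ means $a/b\to\infty$. Throughout,
$$\zeta=d/\beta\ge1,\qquad k=n^{1/(1+\zeta)} .$$

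### 2.2. *Existing Power Guarantee*

Under assumptions on the dependence among subtrees, Theorem 3 of Wang et al. (2024) shows that the maximum type test is consistent if $\log^4|E|\ll n$ and
$$\psi_{[1]}\gg\Big(\frac{\log S_T}{n}\Big)^{1/2}+\frac{\log^{\beta(d+2)}n}{n^{\beta/d}} . \tag{2}$$
It shows that the weighted sum type test is consistent if
$$\psi_{[|E|]}\gg\Big(\frac{D_T/|E|+\Delta_\Lambda}{n}\Big)^{1/2}+\frac{\log^{\beta(d+2)}n}{n^{\beta/d}} . \tag{3}$$
Here $S_T$ and $D_T$ are quantities attached to the tree, and $\Delta_\Lambda$ bounds covariances between disjoint subtrees.

## 3. Phylogenetic Conditional Independence Test with Pairs and Triples

### 3.1. *Pair and Triple Statistics*

Fix an edge $e$. Attach to each observation independent uniform variables $V_1,V_2,V_3,\tilde U$ on $(0,1)$. Break ties in the abundance by using $Q=(\hat P_e,V_1)$ in lexicographic order. Transform the outcome to
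$$U=(1-V_2)G_X(Y-)+V_2G_X(Y).$$
The variable $U$ is uniform and independent of $X$. Under $H_0$ it is independent of $(Q,X)$.

Map the covariate into $(-1,1)^d$ by applying $t\mapsto t/(1+|t|)$ to each coordinate. When $M$ is a power of $2^d$, dividing this cube into $M$ equal cubes divides the covariate space into $M$ cells. We use two resolutions $\bar M\le M$. We write $c$ for a fine cell and $\bar c$ for the coarse cell containing it.

Among the first $\lfloor n/2\rfloor$ observations, suppose that $k_{\bar c}$ fall in $\bar c$. Their values of $Q$ are the *knots* of $\bar c$, and they cut the abundance axis into $k_{\bar c}+1$ gaps. Given a threshold $k_0\ge1$, the cell $c$ is *retained* if $k_{\bar c}+1\ge k_0$. For a second-half observation in $\bar c$, define
$$Z=\frac{\#\{\text{knots below }Q\}+V_3}{k_{\bar c}+1},\qquad I(Q)=(Q^-,Q],$$
where $Q^-$ is the largest knot below $Q$, or $-\infty$ if there is none.

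Let $L=\lceil2\log_2n\rceil$. Write $u\sim_lu'$ if $u$ and $u'$ lie in the same dyadic interval of length $2^{-l}$, and set
$$h(u,u')=\sum_{l=0}^L(l+1)^2\,\mathbf I(u\sim_lu').$$
For observations distinguished by primes, the pair and triple kernels are
$$K_2=h(Z,Z')\{h(U,U')-h(\tilde U,U')\},$$
$$K_3=\mathbf I\{Q,Q'\in I(Q'')\}\{h(U,U')-h(\tilde U,U')\}.$$

Let $r\in\{2,3\}$. If a retained cell $c$ contains $N_c$ second-half observations, take from them, in index order, $r$ disjoint lists of length $n_c=\lfloor N_c/r\rfloor$. For $i\le n_c$, let $\xi_{c,i}$ be the following average of $K_r$. The unprimed observation is the $i$th of the first list, and the primed observation ranges over the second list. When $r=3$, the doubly primed observation is the $i$th of the third list. With $\nu=(M,\bar M,k_0,r)$ and $0/0=0$, define
$$W_{e,\nu}=\frac{\big(\sum_{c,i}\xi_{c,i}\big)_+}{\big(\sum_{c,i}\xi_{c,i}^2\big)^{1/2}} .$$
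This statistic uses the abundances only through their ranks.

### 3.2. *Aggregation over the Tree*

Let $\nu$ range over all choices with $\bar M\le M\le2^dn^2$ and with $k_0\le n$ a power of two. There are $O(\log^3n)$ of them. For nonnegative weights $w_\nu$ summing to one, put
$$\Psi=\frac1{|E|}\sum_{e\in E}\sum_\nu w_\nu\exp(W_{e,\nu}^2/4).$$
Under $H_0$ each exponential has mean at most two. The same is then true of $\Psi$, whatever the dependence among subtrees. This is the averaging principle for e-values (Vovk & Wang, 2021).

For $b=1,\ldots,B$, redraw every outcome from its known conditional law, redraw the auxiliary uniforms, and recompute the statistic as $\Psi^{(b)}$. We reject when
$$\hat p=\frac{1+\sum_{b=1}^B\mathbf I(\Psi^{(b)}\ge\Psi)}{1+B}\le\alpha .$$

### 3.3. *Power Analysis*

Define
$$\rho_1(\ell)=\max\bigg\{\Big(\frac{\ell}{n^2}\Big)^{\frac2{4+\zeta}},\ \Big(\frac{\ell}{n^3}\Big)^{\frac1{2+\zeta}},\ \Big(\frac{\ell}{n^5k^2}\Big)^{\frac1{2+2\zeta}}\bigg\},$$
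$$\rho_2(\ell)=\max\bigg\{\Big(\frac{\ell}{n^2}\Big)^{\frac2{4+\zeta}},\ \Big(\frac{\ell}{n^3k^2}\Big)^{\frac1{2+\zeta}}\bigg\}.$$

**Theorem 1.** *Fix $\alpha\in(0,1)$, and suppose that $B+1\ge1/\alpha$ and $\log^4|E|\le n$. For any weights, the test has level $\alpha$ under every null law. Let $j\in\{1,2\}$.*

*(a) There are weights depending only on $(n,d,\beta,j)$ for which the power tends to one along every sequence of laws in $\mathcal C_j$ with*
$$\max_{1\le s\le|E|}\ \frac{\psi_{[s]}}{\rho_j(\ell_s)}\to\infty .$$

*(b) With equal weights, which require no knowledge of $\beta$ or $j$, the same holds with $\ell_s+\log\log n$ in place of $\ell_s$.*

Theorem 1 improves (2) by a power of $n$ for every $d$ and $\beta\le1$, whatever the value of $S_T$. Indeed, when $\ell\lesssim n^{1/4}$, the three terms of $\rho_1(\ell)$ decay with exponents at least $3.5/(4+\zeta)$, $2.75/(2+\zeta)$ and $4.75/(2+2\zeta)$. Each exceeds $\min(1/2,1/\zeta)$.

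For dense signals, $\rho_1(1)\le n^{-\beta/d}$ whenever $\zeta\ge4/3$. Thus Theorem 1(a) also improves (3) for all $d\ge2$, and for $d=1$ with $\beta\le3/4$. In the remaining case, (3) can be smaller for a very large tree with nearly uncorrelated subtrees, a structure that we do not assume.

## 4. Optimality of the Detection Boundary

### 4.1. *Lower Bound*

**Theorem 2.** *Fix $\alpha\in(0,1)$, $\varepsilon_0>0$ and $j\in\{1,2\}$. There is $c_0>0$ such that the following holds for all large $n$, every tree with $\log^4|E|\le n$ and every $1\le s\le|E|$. Consider the laws in $\mathcal C_j$ under which $Y$ given $X$ is uniform on $\{-1,1\}$. Any test of level $\alpha$ over the null laws among them has power at most $\alpha+\varepsilon_0$ at one such law satisfying*
$$\psi_{[s]}\ge c_0\,\rho_j(\ell_s).$$
*For $j=2$, this remains true when $X$ is known to be uniform on $[0,1]^d$.*

Hence $\rho_j(\ell_s)$ is the minimax detection boundary over $\mathcal C_j$. When $\ell_s$ is bounded, as for a fixed tree or a dense signal, the boundary is $n^{-a_j}$, where
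$$a_1=\begin{cases}\dfrac{4\beta}{4\beta+d},&\zeta\le4,\\[2mm] \dfrac{3\beta}{2\beta+d},&4\le\zeta\le\frac{5+\sqrt{57}}2,\\[2mm] \dfrac{\beta(7\beta+5d)}{2(\beta+d)^2},&\zeta\ge\frac{5+\sqrt{57}}2,\end{cases}\qquad a_2=\begin{cases}\dfrac{4\beta}{4\beta+d},&\zeta\le\frac{5+\sqrt{73}}2,\\[2mm] \dfrac{\beta(5\beta+3d)}{(\beta+d)(2\beta+d)},&\zeta\ge\frac{5+\sqrt{73}}2.\end{cases}$$

Table 1: Exponents of $1/n$ in the required signal for a fixed tree and $\beta=1$.

| $d$ | 1 | 2 | 4 | 5 | 7 | 10 |
|---|---|---|---|---|---|---|
| Condition (2) | 1/2 | 1/2 | 1/4 | 1/5 | 1/7 | 1/10 |
| Minimax over $\mathcal C_1$ | 4/5 | 2/3 | 1/2 | 3/7 | 21/64 | 57/242 |
| Minimax over $\mathcal C_2$ | 4/5 | 2/3 | 1/2 | 4/9 | 13/36 | 35/132 |

The number $k$ explains the last regimes. The $k$ nearest neighbors of a typical covariate value give gaps of probability about $1/k$, while their distribution functions are in error by about $(k/n)^{\beta/d}$. These quantities balance at $k=n^{1/(1+\zeta)}$. Dependence on a finer scale can be arranged so that its detection requires three observations with nearly equal covariates.

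### 4.2. *Practical Consideration*

By Theorem 1(b), adaptation to unknown smoothness has no cost in rate when $\ell_s\gtrsim\log\log n$. The results concern rates only. The test is randomized and splits the sample, and we have not studied its numerical performance.

The lower bounds are worst-case over the dependence among subtrees, and they place no limit on sequencing depth. They persist under Poisson read counts of sufficiently large depth, as shown at the end of the Appendix. In the last regimes the depth required by that argument is enormous, and we do not determine the boundary at moderate depth. We also make no claim about an unknown law of $Y$ given $X$, or about the Bergsma–Dassios sign covariance with unbroken ties, which differs from $12D+24R$.

## Appendix

### A.1. *Preliminary Lemmas*

We suppress the edge $e$. Let $H_x$ and $H_c$ be the distribution functions of $(Q,U)$ given $X=x$ and given $X\in c$. Define
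$$\Gamma_x(q,u)=H_x(q,u)-uH_x(q,1),$$
and define $\Gamma_c$ in the same way. The same letters denote the associated measures. Cells of probability zero are ignored. Put
$$g(x)=\mathbb E\{\sup_u\Gamma_x(Q,u)^2\mid X=x\}\le1,\qquad \kappa_c=\mathbb E\{\sup_u\Gamma_c(Q,u)^2\mid X\in c\}.$$
Let $\pi_c=\mathbb P(X\in c)$, $\lambda_c=n\pi_c$ and $\delta_c=\|H_c-H_{\bar c}\|_\infty$. Let $\omega_M(x)=\|H_x-H_c\|_\infty$, where $c$ is the cell of resolution $M$ containing $x$.

**Lemma A1.** *We have $\psi_e\le144\,\mathbb Eg(X)$. Under (1), for each fixed $p\ge1$,*
$$\mathbb E\omega_M(X)^p\lesssim M^{-p/\zeta},\qquad\sum_c\pi_c\delta_c^p\lesssim\bar M^{-p/\zeta}.$$
*For every measurable set $S$ of covariate values,*
$$\pi_c\kappa_c\ge\mathbb E\big[\mathbf I(X\in S\cap c)\{g(X)/2-4\omega_M(X)^2\}\big]. \tag{A1}$$

*Proof.* Let $\tilde F_x$ be the conditional distribution function of $Q$ and the lexicographic pair $(Y,V_2)$, with second margin $\tilde G_x$. Its values are convex combinations of values and left limits of $F_x$, with coefficients free of $x$. Moreover,
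$$H_x\{q,\tilde G_x(w)\}=\tilde F_x(q,w).$$
The function $\tilde G_x$ takes every value in $(0,1)$, and $H_x$ is 1-Lipschitz in $u$. Hence $\|H_x-H_{x'}\|_\infty\le2\|F_x-F_{x'}\|_\infty$.

The function $v\mapsto\Gamma_x\{(t,v),G_x(y)\}$ is affine and equals $\Delta_x(t,y)$ at $v=1$. Every affine $f$ satisfies $f(1)^2\le4\int_0^1f^2$. Therefore $D(x)$ and $R(x)$ are at most $4g(x)$, which gives the first claim.

If $x$ and $x'$ share a cell, then $\|x-x'\|\lesssim M^{-1/d}(1+\|x\|)(1+\|x'\|)$. Let $X'$ be a conditionally independent copy of $X$ given its cell. By Jensen's inequality, $\mathbb E\omega_M^p\le\mathbb E\|H_X-H_{X'}\|_\infty^p$. This is $O(M^{-p/\zeta})$ by (1), because $X'$ has the law of $X$, all of whose moments are bounded. The bound for $\delta_c$ follows from $\delta_c\le\mathbb E(\omega_{\bar M}\mid X\in c)$. Finally, (A1) follows from $\|\Gamma_x-\Gamma_c\|_\infty\le2\omega_M(x)$. ∎

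Let $\mathbb E_c$ denote expectation over independent observations from cell $c$, with the knots held fixed. Regard $K_r$ as a function of $O$ and $O'$, where $O'$ is the primed observation and $O$ comprises the others.

**Lemma A2.** *The mean $\sigma_{c,r}=\mathbb E_cK_r$ satisfies $0\le\sigma_{c,r}\lesssim L^6$, and*
$$\kappa_c\lesssim\sigma_{c,2}+\sigma_{c,3}+n^{-2}, \tag{A2}$$
$$\mathbb E_c\{\mathbb E_c(K_r\mid O)^2+\mathbb E_c(K_r\mid O')^2\}\lesssim L^6\sigma_{c,r},\qquad \mathbb E_cK_r^2\lesssim v_{c,r}+L^6\sigma_{c,r}. \tag{A3}$$
*Here $v_{c,r}\ge0$ are functions of the knots such that*
$$\mathbb Ev_{c,2}\lesssim1+L^{13}\delta_c,\qquad \mathbb E\{v_{c,3}\mathbf I(c\text{ retained})\}\lesssim\max(k_0,n\pi_{\bar c})^{-2}+\delta_c^2. \tag{A4}$$

*Proof.* Give each dyadic interval $J$ of level $l\le L$ the weight $a_J=(l+1)^2$. Both kernels have the form
$$K_r=\sum_{I,J}a_Ia_J\,\mathbf I_I(Q)\mathbf I_I(Q')\{\mathbf I_J(U)-\mathbf I_J(\tilde U)\}\mathbf I_J(U').$$
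For $r=3$ there is the single interval $I=I(Q'')$, with $a_I=1$. For $r=2$, $I$ ranges over the dyadic intervals and $Z$ replaces $Q$, also in $H_c$ and $\Gamma_c$.

Integrating over $O'$ produces the factor $H_c(I\times J)$. It can be replaced by $\Gamma_c(I\times J)$, because $\mathbf I_J(U)-\mathbf I_J(\tilde U)$ sums to zero over each level. Integrating over the unprimed observation produces $\Gamma_c(I\times J)$ directly. Thus
$$\sigma_{c,r}=\mathbb E_c\sum_{I,J}a_Ia_J\,\Gamma_c(I\times J)^2 .$$
The rectangles containing any given point have total weight at most $(L+1)^6$. This bounds $|K_r|$, and by the Cauchy–Schwarz inequality it gives the first part of (A3).

To prove (A2), write
$$\Gamma_c(Q,u)=\Gamma_c(Q^-,u)+\Gamma_c\{I(Q)\times[0,u]\}.$$
Up to a remainder of length $2^{-L}$, an interval $[0,u)$ is a disjoint union of dyadic intervals with at most one at each level. Since $\sum_l(l+1)^{-2}<2$, the Cauchy–Schwarz inequality bounds the second term in absolute value by
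$$2\Big[\sum_Ja_J\Gamma_c\{I(Q)\times J\}^2\Big]^{1/2}+n^{-2}.$$
For the first term, being below the $i$th knot is almost surely the event $Z\le i/(k_{\bar c}+1)$. The density of $Z$ is at most $n$. The same decomposition in both coordinates bounds this term by $2\sigma_{c,2}^{1/2}+2/n$. This proves (A2).

For $p=2,4$ we have
$$h(u,u')^p\le\sum_{l\le L}(l+1)^{3p}\,\mathbf I(u\sim_lu').$$
Since $U,U',\tilde U$ are independent and uniform, $\mathbb E_cK_2^2\lesssim v_{c,2}$ with $v_{c,2}=1+\mathbb E_ch(Z,Z')^4$.

The laws of $Z$ under $c$ and $\bar c$ differ by at most $\delta_c$ in Kolmogorov distance, since $\mathbb P(Z\le z\mid Q)$ is decreasing in $Q$. Changing from $c$ to $\bar c$ therefore changes $\mathbb P(Z\sim_lZ')$ by at most $4\delta_c$. Two observations from $\bar c$ are exchangeable with its knots. Given $k_{\bar c}$, each pair of gaps thus has probability at most $2/\{(k_{\bar c}+1)(k_{\bar c}+2)\}$, so the density of $(Z,Z')$, averaged over the knots, is at most two. It follows that
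$$\mathbb Ev_{c,2}\le1+\sum_{l\le L}(l+1)^{12}(2^{1-l}+4\delta_c).$$

For $r=3$, let $F_c$ be the law of $Q$ in $c$. At level $l$,
$$\sum_JH_c(I\times J)^2=2^{-l}F_c(I)^2+\sum_J\Gamma_c(I\times J)^2 .$$
This gives the second part of (A3) with $v_{c,3}=\sum_{\rm gaps}F_c({\rm gap})^3$, which is at least $\mathbb E_cF_c\{I(Q'')\}^2$. Since $F_c({\rm gap})\le F_{\bar c}({\rm gap})+2\delta_c$,
$$v_{c,3}\le8\sum_{\rm gaps}F_{\bar c}({\rm gap})^3+16\delta_c^2 .$$
By exchangeability, the last sum has conditional mean $6/\{(k_{\bar c}+2)(k_{\bar c}+3)\}$ given $k_{\bar c}$. This is at most $6k_0^{-2}$ on a retained cell. Its expectation is $O\{(n\pi_{\bar c})^{-2}\}$ because $k_{\bar c}$ is binomial. ∎

Define
$$\mathcal V_2=\sum_c\min(1,\lambda_c)^2(1+L^{13}\delta_c),\qquad \mathcal V_3=\sum_c\min(1,\lambda_c)^3\{\max(k_0,n\pi_{\bar c})^{-2}+\delta_c^2\}.$$

**Lemma A3.** *Let $\mathcal S$ be a deterministic set of fine cells that are all retained with probability tending to one. Suppose that $\lambda_c\ge\underline\lambda$ on $\mathcal S$, where $\underline\lambda\le1$, and put $m=\sum_{c\in\mathcal S}\lambda_c\kappa_c$. If $x\ge1$ and*
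$$m\underline\lambda^{\,r-1}\gg(x\mathcal V_r)^{1/2}+L^6x\qquad(r=2,3), \tag{A5}$$
*then $x^{-1/2}\max_rW_{e,(M,\bar M,k_0,r)}\to\infty$ in probability.*

*Proof.* Let $\mu_r=\sum n_c\sigma_{c,r}$ and $\hat{\mathcal V}_r=\sum\mathbf I(n_c\ge1)v_{c,r}$, with both sums over retained cells. By (A4), $\mathbb E\hat{\mathcal V}_r\lesssim\mathcal V_r$.

Since $n_c\ge N_c\mathbf I(N_c\ge r)/(2r)$, we have $\mathbb En_c\gtrsim\lambda_c\min(1,\lambda_c)^{r-1}$. Also ${\rm Var}(n_c)\lesssim\mathbb En_c$. For $\lambda_c\ge1$ this follows from ${\rm Var}(n_c)\le{\rm Var}(N_c)$. For $\lambda_c<1$ it follows from $n_c^2\le N_c(N_c-1)\cdots(N_c-r+1)$.

Increasing functions of different multinomial counts have nonpositive covariance (Joag-Dev & Proschan, 1983). Given the first half of the sample, the variance of $\mu_r$ is therefore at most a constant times $L^6$ times its mean. If all of $\mathcal S$ is retained, (A2) shows that this mean is at least of order $m\underline\lambda^{\,r-1}$ for some $r$ determined by the first half. For that $r$, Chebyshev's inequality and (A5) give $\mu_r\gtrsim m\underline\lambda^{\,r-1}$ with probability tending to one.

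Now condition also on the cell labels of the second half. The cells are independent, and $\sum\xi_{c,i}$ has mean $\mu_r$. Expanding the squares and using (A3) bounds both ${\rm Var}(\sum\xi_{c,i})$ and $\mathbb E\sum\xi_{c,i}^2$ by a constant times $\hat{\mathcal V}_r+L^6\mu_r$. By (A5), this is $o_p(\mu_r^2/x)$. Chebyshev's inequality for the numerator of $W$ and Markov's inequality for its denominator finish the proof. ∎

### A.2. *Proof of Theorem 1*

Write $\rho=\rho_j(\ell)$ and $\lambda=n\rho^{\zeta/2}$. The definitions of the rates are equivalent to
$$n\rho^2\min(\lambda,\lambda^2,k^2\lambda^4)=\ell\quad(j=1),\qquad n\rho^2\min(\lambda,k^2\lambda^2)=\ell\quad(j=2). \tag{A6}$$
For $1\le\ell\le8n^{1/4}$, the inequality $\rho\ge(\ell/n^2)^{2/5}$ gives
$$\rho\ge n^{-4/5},\qquad n\rho\gtrsim\ell n^{1/20}. \tag{A7}$$

Let $\eta=1/200$, and let $M_*$ be the largest power of $2^d$ not exceeding $n/k$. For an integer $t\ge0$ and $\theta=2^t$, make the following choices.

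- $M\ge1$ is the smallest power of $2^d$ that is at least $(\rho\theta^{1-2\eta})^{-\zeta/2}$.
- $\bar M=\min(M,M_*)$.
- If $j=1$, $k_0$ is the largest power of two not exceeding $\max(1,k\theta^{-3/2}/36)$. If $j=2$, $k_0=1$.

**Lemma A4.** *Consider a sequence of laws in $\mathcal C_j$ and edges such that $1\le\ell\le8n^{1/4}$ and $\mathbb Eg(X)\gg\rho_j(\ell)$. For some deterministic $t\le\log_2n$, these choices give $(\ell\theta^\eta)^{-1/2}\max_rW_{e,(M,\bar M,k_0,r)}\to\infty$ in probability.*

*Proof.* We verify (A5) with $x=\ell\theta^\eta$. Either $\bar M=M$, in which case every $\delta_c$ vanishes, or $\bar M^{-1/\zeta}\asymp1/k$. Thus $\sum_c\pi_c\delta_c^p\lesssim k^{-p}$ for each fixed $p$. Separating the cells with $\delta_c>L^{-13}$ and taking $p$ large gives
$$\mathcal V_2\lesssim1+\sum_c\min(1,\lambda_c)^2\lesssim\min(M,n). \tag{A8}$$
Also $\mathcal V_3\lesssim M$.

*The class $\mathcal C_2$.* Take $t=0$ and let $\mathcal S$ contain all cells of positive probability. The covariate transformation is bi-Lipschitz from $[0,1]^d$ onto $[0,1/2]^d$. For large $n$ we therefore have $\lambda_c\asymp\lambda$ and $n\pi_{\bar c}\gtrsim k$. Lemma A1 gives $m\gg n\rho$.

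If $\lambda\ge1$, then (A5) follows from (A7) and $\ell M\asymp\ell n/\lambda\le n^2\rho^2$. If $\lambda<1$, then $\mathcal V_2\lesssim1+n\lambda$ and $\mathcal V_3\lesssim n\lambda^2/k^2$. In this case (A6) gives
$$n\rho\lambda\ge(\ell n\lambda)^{1/2},\qquad n\rho\lambda^2\ge(\ell n)^{1/2}\lambda/k,\qquad n\rho\lambda^2\ge\ell/(k^2\rho)\gg L^6\ell .$$
The last step uses $\rho<n^{-2/\zeta}$. Hence (A5) holds.

*The class $\mathcal C_1$.* Here the signal may lie in a region of small probability, so we first locate a level set of $g$. Put $a_t=K\rho2^{t(1-\eta)}$, where $K\to\infty$ is a sufficiently small constant multiple of $\mathbb Eg/\rho$. There is $t\ge1$ with $\mathbb P\{g(X)>a_t\}\ge2^{-t}$. Otherwise
$$\mathbb Eg\le a_1+\sum_{t\ge1}a_{t+1}2^{-t}\lesssim K\rho,$$
contradicting the choice of $K$. Fix this $t$. Since $g\le1$, we have $\theta^{1-\eta}\le1/\rho$, and so $\theta\le n$.

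Remove from $\{g>a_t\}$ all points satisfying at least one of
$$\pi_c<\frac1{6\theta M},\qquad \pi_{\bar c}<\frac1{6\theta\bar M},\qquad \omega_M^2>\frac{a_t}{16}.$$
The first two conditions each remove probability at most $1/(6\theta)$. By Lemma A1 with $p=2/\eta$, the third removes $O\{(K\theta^\eta)^{-1/\eta}\}=o(1/\theta)$. The remaining set $S$ has probability at least $1/(2\theta)$. Let $\mathcal S$ consist of the cells meeting $S$. By (A1),
$$m\ge\frac{na_t}{8\theta}\gg n\rho\theta^{-\eta},$$
and we may take $\underline\lambda=\min\{1,n/(6\theta M)\}$.

If $k_0=1$, every cell is retained. If $k_0>1$, then $\theta\le k^{2/3}$. Each coarse cell meeting $S$ then has expected knot count at least $k/(18\theta)\ge\max(2k_0,k^{1/3}/18)$. Chernoff's inequality and a union bound over at most $n$ coarse cells show that all of $\mathcal S$ is retained with probability tending to one. In both cases,
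$$\mathcal V_3\lesssim\min(M,n\theta^3/k^2). \tag{A9}$$

By (A6), $(xM)^{1/2}\lesssim n\rho\theta^{-1/5}$. By (A7) and $\theta\le n$, $L^6x\lesssim n\rho\theta^{-5\eta}$. Consequently (A5) holds whenever $\underline\lambda\gtrsim\theta^{-2\eta}$.

This covers the case $\lambda\ge1$. Indeed, $y\mapsto\lambda y^{\zeta/2-1}$ is monotone on $[1,1/\rho]$, with endpoint values $\lambda\ge1$ and $n\rho\ge1$. Evaluating it at $y=\theta^{1-2\eta}$ shows that $n/(\theta M)\gtrsim\theta^{-2\eta}$.

It remains to treat $\lambda<1$ and $\underline\lambda<1$. Since $\rho\ge n^{-4/(4+\zeta)}$, the inequality $\lambda<1$ forces $\zeta>4$. Hence $\underline\lambda\gtrsim\lambda\theta^{1-4\eta}$ and $k\le n^{1/5}$. By (A6),
$$m\underline\lambda\gg(\ell n)^{1/2}\theta^{1-5\eta},\qquad m\underline\lambda^2\gg(\ell n)^{1/2}k^{-1}\theta^{2-9\eta}.$$
By (A8) and (A9), the right sides are at least of the orders of $(x\mathcal V_2)^{1/2}$ and $(x\mathcal V_3)^{1/2}$, respectively. Both dominate $L^6x$, because $(\ell n)^{1/2}/k\gtrsim\ell n^{3/8-1/5}$. ∎

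*Proof of Theorem 1.* Under $H_0$ the statistics $\Psi,\Psi^{(1)},\ldots,\Psi^{(B)}$ are exchangeable, which proves the level statement.

Still under $H_0$, fix $(e,\nu)$ and condition on the covariates, all values of $Q$ and $Z$, and the values of $U$ in the second lists. Each $\xi_{c,i}$ then has the form $f_{c,i}(U)-f_{c,i}(\tilde U)$, with its own pair of independent uniforms. These variables are independent and symmetric. Hoeffding's inequality for their signs gives $\mathbb P(W_{e,\nu}>t)\le\exp(-t^2/2)$, and so $\mathbb E\Psi\le2$.

The resampled data always satisfy $H_0$. Failure to reject requires at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ resampled statistics to reach $\Psi$. Hence, under any law and for any $y>0$,
$$\mathbb P(\hat p>\alpha)\le\mathbb P(\Psi<y)+4/(\alpha y).$$
It suffices to show that $\Psi\to\infty$ in probability.

For part (a), consider every power of two $1\le\ell\le8n^{1/4}$ and every integer $0\le t\le\log_2n$. Assign weight proportional to $2^{-\ell}(1+t)^{-2}$ to each of the two indices chosen before Lemma A4, adding weights when indices coincide. Then $\log(1/w_\nu)\lesssim\ell\theta^\eta$.

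The function $\rho_j(\ell)/\ell$ is decreasing. For $i\le s$ we thus have $\rho_j(\ell_i)\le\{1+\log(s/i)\}\rho_j(\ell_s)$, and averaging gives
$$s^{-1}\sum_{i\le s}\rho_j(\ell_i)\le2\rho_j(\ell_s).$$
The signal condition therefore yields an $i$ such that the $i$ largest $\psi_e$ all satisfy $\psi_e\gg\rho_j(\ell_i)$.

Round $\ell_i$ up to a power of two and apply Lemmas A1 and A4. For each of these edges,
$$\exp(-\ell_i)\sum_\nu w_\nu\exp(W_{e,\nu}^2/4)\to\infty$$
in probability. The convergence is uniform over the $i$ edges, since it holds along any sequence of them. For fixed $y$, Markov's inequality shows that at least half of these $i$ quantities exceed $y$ with probability tending to one. On that event, $\Psi\ge iy\exp(\ell_i)/(2|E|)\ge y$.

For part (b), repeat the argument with $\ell_i+\log\log n$ in place of $\ell_i$, using $\log(1/w_\nu)\lesssim\log\log n$. ∎

### A.3. *Proof of Theorem 2*

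Let $\ell=\ell_s$, and keep $\rho$, $\lambda$ and $M_*$ from Section A.2. Other notation introduced below is local to this proof.

*Step 1: parameters.* We combine a uniform or irregular design with a binary or nested signal. The four scenarios correspond to the terms in (A6).

| Design | Signal | Term in (A6) | $\mathcal I$ |
|---|---|---|---|
| uniform | binary | $\lambda$ | $M\mu^2\epsilon^4$ |
| irregular | binary | $\lambda^2$ | $M\mu^3\epsilon^4$ |
| uniform | nested | $k^2\lambda^2$ | $M\mu^3k^2\epsilon^4$ |
| irregular | nested | $k^2\lambda^4$ | $M\mu^5k^2\epsilon^4$ |

Choose a scenario attaining the minimum in (A6), preferring the first in case of a tie. Any other choice has $\lambda<1$. When $j=2$ the design is uniform.

For a large constant $K\ge16$, let $M$ be the smallest power of $2^d$ that is at least $K\rho^{-\zeta/2}$, and put $\mu=4n/M$. Outside the first scenario, $\mu\le1/4$. Let $C_*\ge2$ be a constant, fixed in Step 3 independently of $K$. For a binary signal set $\bar M=1$ and $\epsilon=M^{-1/\zeta}/C_*$. For a nested signal set
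$$\bar M=M_*,\qquad k_1=\lceil C_*k\rceil,\qquad m=\lceil C_*M^{1/\zeta}/k_1\rceil,\qquad\epsilon=1/(k_1m).$$
In every scenario, with constants free of $K$,
$$\epsilon^2\asymp K^{-2/\zeta}\rho,\qquad\mathcal I\lesssim\ell/K. \tag{A10}$$

*Step 2: designs.* Divide $[0,1]^d$ into $\bar M$ equal large cubes. In each, divide the concentric cube of half the side into $M/\bar M$ equal small cubes. Every observation has a label $c$, which is a small cube, and $\bar c$ is the large cube containing it.

Choose a Lipschitz bump with values in $[0,1]$ that vanishes on the boundary of a cube and equals one on the concentric cube of half the side. Let $\Phi$ and $\varphi$ be the sums of its rescaled copies on the large and small cubes.

In the uniform design, $X$ is uniform. Given $X=x$, the label is the small cube containing $x$ with probability $\varphi(x)$. With probability $\Phi(x)-\varphi(x)$ it is uniform among the small cubes in the large cube containing $x$. Otherwise it is uniform among all small cubes. By symmetry the label is marginally uniform. All labels are called light.

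In the irregular design, each label is independently declared heavy with probability $\mu$, and light otherwise. Label probabilities are proportional to $1$ for heavy labels and $\mu$ for light labels. Given its label, $X$ is uniform on the concentric cube of half the side.

In either design, the law of $X$ given the label is fixed. We can therefore give the statistician the label in place of $X$. Let $A$ be the set of light labels. Let $\mathcal G$ be the event that each large cube contains at most $8n/\bar M$ heavy labels. Chernoff's inequality gives $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, light labels have total probability at least $1/6$.

*Step 3: signals.* Choose $p=\lfloor|E|/s\rfloor$ disjoint groups of $s$ edges. Given the label, draw independent variables $Z_1,\ldots,Z_p$ with values in $[0,1]$, as described below. For $e$ in group $a$, set
$$\hat P_e=\frac{|\tau(e)|}{|V|}+\frac{Z_a}{2|V|^2},$$
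where $|\tau(e)|$ counts nodes. Omit the second term for the remaining edges. Subtracting the totals of child subtrees leaves positive mass at every node, so this defines a composition.

Under the null, $Y$ is an independent uniform sign. Under alternative $a$, it depends only on the label and $Z_a$, and it remains an independent sign on heavy labels. The symbols $\vartheta$ below are independent uniform signs, drawn once as part of the prior.

For the binary signal, $Z_a$ is uniform on $\{0,1\}$. On light labels,
$$\mathbb E(Y\mid c,Z_a)=\epsilon\vartheta_c(2Z_a-1).$$

For the nested signal, draw $b$, $b'$ and $v$ independently and uniformly from $\{1,\ldots,k_1\}$, $\{1,\ldots,m\}$ and $(0,1)$. Number the cubes arbitrarily. Let $Z_a$ be the image of
$$(a,\ b,\ \bar c,\ b',\ c,\ \lceil4N_0v\rceil)$$
under a map into $[0,1]$ that is strictly increasing for the lexicographic order. The map and the integer $N_0$ are chosen in Step 4. On light labels,
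$$\mathbb E(Y\mid c,Z_a)=\tfrac12\vartheta_{b,b',c}\,{\rm sign}(v-\tfrac12).$$

In all cases $Y$ is a uniform sign given the label, and hence given $X$.

To check (1), let $F_c$ be the distribution function of any $(Z_a,Y)$ given the label. Labels in the same large cube satisfy $\|F_c-F_{c'}\|_\infty\le\epsilon$. For the nested signal, this holds because both laws give mass $\epsilon/2$ to each combination of an interval indexed by $(b,\bar c,b')$ and a value of $Y$. In the same way, any two labels satisfy $\|F_c-F_{c'}\|_\infty\le1/k_1\le\bar M^{-1/\zeta}/C_*$ for the nested signal.

Let $F_{\bar c}$ and $\bar F$ be the unweighted averages of $F_c$ over a large cube and over all labels. In both designs, a version of the conditional distribution function is
$$F_x=\bar F+\Phi(x)(F_{\bar c(x)}-\bar F)+\varphi(x)(F_{c(x)}-F_{\bar c(x)}).$$
The bumps vanish on cube boundaries and have $\beta$-Hölder constants $O(\bar M^{1/\zeta})$ and $O(M^{1/\zeta})$. Thus $F_x$ has Hölder constant $O(1/C_*)$, and (1) holds for large $C_*$.

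Under alternative $a$, at any $x$ in a light cube with $\varphi(x)=1$, the discrepancy for $(Z_a,Y)$ is
$$\Delta_x(t,-1)=-\tfrac12\mathbb E\{Y\mathbf I(Z_a\le t)\mid c\}.$$
Its absolute value is at least $\epsilon/16$ on a set of values $t$ of conditional probability at least $1/2$. Also $\mathbb P(Y=-1\mid c,Z_a)\ge1/4$. On $\mathcal G$, every edge of group $a$ therefore has $\psi_e\gtrsim\epsilon^2$.

*Step 4: reduction to ranks for the nested signal.* We use Ramsey's (1930) theorem. Given integers $N$, $N'$ and a number of colors, there is $N_1$ such that any coloring of the $N$-subsets of an $N_1$-set admits an $N'$-subset whose $N$-subsets all have one color.

Fix a test, and regard its rejection probability as a function of the labels, the outcomes and the $np$ values $Z_{i,a}$. Color each $np$-subset of $\{1/N_1,\ldots,1\}$ by the list of these probabilities, rounded to multiples of $1/n$. The list runs over all labels, outcomes and assignments of the ordered elements of the subset to the pairs $(i,a)$. The number of colors does not depend on $N_1$.

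For $N_1$ large enough, independently of the test, the map in Step 3 can thus be chosen to take values in a monochromatic set. On samples without ties, the test is then within $1/n$ of a function of the labels, the outcomes and the orderings of $Z_{1,a},\ldots,Z_{n,a}$ for each $a$. With $N_0=pn^3$, ties have probability at most $1/n$.

At a cost of $o(1)$, we may therefore assume that the test observes only those orderings, with $v$ in place of $\lceil4N_0v\rceil$. We also reveal every $b$. For each $a$, call the observations sharing $(b,\bar c)$ a *batch*. The remaining information is the ordering within each batch.

*Step 5: second moment.* Draw independent Poisson numbers of observations, with mean $\mu$ for light labels and mean one for heavy labels, and list them in random order. Given the parameters and the total, they are independent observations from the constructed law. The total has mean at least $4n$. Applying the test to the first $n$ observations, and accepting if there are fewer, changes its rejection probabilities by $o(1)$.

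Let $\mathbb P_0$ be the null mixture over $A$. Conditionally on the labels, let $\mathcal L_{a,A}$ be the likelihood ratio of the observed data under alternative $a$, averaged over $\vartheta$. Put
$$\bar{\mathcal L}=p^{-1}\sum_a\mathbb E\{\mathbf I_{\mathcal G}(A)\mathcal L_{a,A}\mid\text{labels}\},$$
where the expectation is over $A$. Then $\mathbb E_0\bar{\mathcal L}=\mathbb P(\mathcal G)$.

Given the labels and outcomes, ratios with different $a$ are independent under $\mathbb P_0$ and have mean one. Let $A'$ be a conditionally independent copy of $A$ given the labels. Averaging over the outcomes with labels outside $A\cap A'$ gives
$$\mathbb E_0(\mathcal L_{a,A}\mathcal L_{a,A'}\mid\text{labels})=\mathbb E_0(\mathcal L_{a,A\cap A'}^2\mid\text{labels}).$$
Consequently,
$$\mathbb E_0(\bar{\mathcal L}-1)^2\le\frac{S-1}p+2\mathbb P(\mathcal G^c),\qquad S=\mathbb E\{\mathbf I_{\mathcal G}(A)\,\mathbb E_0(\mathcal L_{1,A\cap A'}^2\mid\text{labels})\}. \tag{A11}$$
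We show that $S\le\exp(C\mathcal I)$ for a constant $C$ free of $K$.

Let $N_c$ be the count of label $c$. Put $r=2$ for a binary signal and $r=3$ for a nested signal. In the irregular design, Bayes' formula gives
$$\mathbb P(c\in A'\mid N_c=N)\le3\mu^{N-1}.$$
Generate $A'$ by comparing these posterior probabilities with independent uniforms. Then $A'\cap\{c:N_c\ge r\}\subset A''$, where $A''$ contains each label independently with probability $q=3\mu^{r-1}$ and is independent of $A$ and the data. In the uniform design, let $A''$ contain all labels.

For the binary signal,
$$\mathbb E_0(\mathcal L_{1,A\cap A'}^2\mid\text{labels})=\prod_{c\in A\cap A'}\tfrac12\{(1+\epsilon^2)^{N_c}+(1-\epsilon^2)^{N_c}\}.$$
Each factor is at least one, and equals one if $N_c<2$. Replace $A'$ by $A''$ and average over the counts. This gives
$$S\le\mathbb E\{\cosh(\mu\epsilon^2)^{|A''|}\}\le\mathbb E\exp(|A''|\mu^2\epsilon^4/2). \tag{A12}$$

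For the nested signal, given the labels and all $b$, the likelihood ratio factors over batches, which are independent under $\mathbb P_0$. Consider a batch of size $N$ with observed ordering $\pi$. For light set $A$, its factor is
$$\mathcal L=\mathbb E_0\Big[\prod_{i:c_i\in A}\{1+\tfrac12Y_i\vartheta_{b,b_i',c_i}\,{\rm sign}(v_i-\tfrac12)\}\ \Big|\ \pi,Y\Big],$$
where the expectation is over $\vartheta$, $b'$ and $v$.

Condition further on all $b_i'$. Then $\pi$ reveals only the order of the $v_i$ within each class sharing $(b',c)$, and these classes are independent. A class of size one contributes the factor one after averaging over $\vartheta$. So does a class of size two: the product of its two signs is symmetric in the pair, so it has mean zero given their order.

The conditional mean therefore equals one unless three observations share $b'$ and a light label. It always lies in $[0,2^N]$. Let $\mathcal T$ be the event that three observations of the batch share $b'$, and let $N_{b,c}$ count label $c$ in the batch. Then
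$$|\mathcal L-1|\le2^N\,\mathbb P_0(\mathcal T\mid\pi)\,\mathbf I(N_{b,c}\ge3\text{ for some }c\in A).$$

Suppose that $3\le N\le m/2$. When the $b_i'$ are distinct, the ordering is uniform, so $\mathbb P_0(\pi)\ge2^{-N}/N!$. On $\mathcal T$, the values $b_i'$ listed in the order $\pi$ form a weakly increasing sequence with three equal consecutive terms. Counting these sequences gives
$$\mathbb P_0(\mathcal T,\pi)\le m^{-N}N\binom{m+N-3}{N-2}\le\frac{N(3/2)^N}{m^2(N-2)!}.$$
Thus $\mathbb P_0(\mathcal T\mid\pi)\le N^33^N/m^2\le9^N/m^2$. This bound is trivial when $N>m/2$. Since $\mathbb E_0\mathcal L=1$, we obtain
$$\mathbb E_0\mathcal L^2\le1+324^Nm^{-4}\sum_{c\in A,\ c\subset\bar c}\binom{N_{b,c}}3 .$$

Apply this bound with light set $A\cap A'$, and replace $A'$ by $A''$ on the right. Given $(A,A'')$, the $N_{b,c}$ are independent Poisson variables, with mean $\mu/k_1$ on light labels. On $\mathcal G$, each batch has mean size $\bar\mu\le12n/(\bar Mk_1)\lesssim1$. For a light label in the batch,
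$$\mathbb E\Big\{324^N\binom{N_{b,c}}3\Big\}=\exp(323\bar\mu)\frac{(324\mu/k_1)^3}6\lesssim(\mu/k_1)^3 .$$
Each label belongs to $k_1$ batches, and $m^{-4}=k_1^4\epsilon^4$. Multiplying over batches gives
$$S\le\mathbb E\exp(C|A''|\mu^3k^2\epsilon^4). \tag{A13}$$

In the uniform design, $|A''|=M$. In the irregular design, the coefficient $y$ of $|A''|$ in (A12) or (A13) is bounded, so $\mathbb E\exp(y|A''|)\le\exp(C'Mqy)$. In all four scenarios this proves $S\le\exp(C\mathcal I)$, after enlarging $C$.

By (A10), $S\le\exp(u\ell)$ with $u=O(1/K)$. Since $\exp(\ell)\le6p$, convexity gives $(S-1)/p\le6u$ when $u\le1$. By (A11), the average power over the alternatives with $A\in\mathcal G$ is at most
$$\alpha+(6u)^{1/2}+o(1).$$
Choose $K$ large enough that $(6u)^{1/2}\le\varepsilon_0/2$. All these alternatives have $\psi_{[s]}\gtrsim K^{-2/\zeta}\rho$, which proves Theorem 2. ∎

*Remark.* The constructed abundances lie on a finite grid that does not depend on the test, and further randomization of the data cannot make testing easier.

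Adding sufficiently small independent uniform noise to the abundances and the outcome removes all ties and preserves (1). By the affine inequality in the proof of Lemma A1, applied to each coordinate, it reduces $D$ and $R$ by a factor of at most 16. The lower bound therefore also holds with continuous margins.

Alternatively, use the constructed composition as the true abundance and draw Poisson reads. The Poisson family is stochastically increasing, so each new distribution function is a mixture, with weights free of $x$, of values of the old one. Hence (1) is preserved. As the depth tends to infinity, the read frequencies from different grid values concentrate on disjoint intervals, and their largest atoms tend to zero. Thus $D$ and $R$ converge to their values with ties in the abundance broken at random, which are at least a quarter of the original values.
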